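# When a pretrained start does not suffice: rounds, bits and unlabeled data in semi-supervised domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha and Chen (2025) showed that under a confounded additive shift of rank $r$ in dimension $d$, a linear predictor can be adapted from order $r$ target labels and order $d$ source and unlabeled samples. Their method fine-tunes from a start computed from both domains together. We determine how much contact between the domains this requires. Let each domain hold $N\ge d$ samples, let the target also hold $n\le d$ labeled samples, and let the two exchange $T$ arbitrary messages with $S\gtrsim T^2dn$ bits in total. The minimax excess risk is then of order

$$\min\Big\{1,\ \frac rn+\frac dN+\frac{d^2}{S}\Big(\frac dN\Big)^T\Big\},$$

up to a factor $C^T$ in the last term. At the sample sizes of Ha and Chen, a pretrained model must therefore store order $d^2$ bits, even when $r=1$. Reducing the communication to $d^{2-\delta}$ bits takes order $\log d$ rounds.

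## 1 Introduction

In ordinary fine-tuning, a model is trained on source data, released, and later adjusted by a user who never sees those data. Semi-supervised domain adaptation (SSDA) gives the learner more freedom. It may process the source data, the unlabeled target data and a few target labels jointly.

Ha and Chen [8] analyze SSDA under three interventions on an anticausal linear structural causal model (SCM). For each, they give a method whose label complexity is governed by the dimension $r$ of the intervention. Two of these methods work like ordinary fine-tuning. FT-OLS-Src needs one vector from the source, and FT-CIP searches an affine space of dimension $r+1$ computed from the sources alone. The third, FT-DIP, handles confounded additive (CA) shifts. It subtracts the source covariance matrix from the target one, so it uses order $d^2$ source statistics to adapt $d$ coefficients.

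One might expect to remove this requirement. The population difference has rank $r$, and its products with $r$ generic vectors determine its range. Can a small pretrained summary match FT-DIP? If not, does it help to let the target ask the source a few questions? We answer both by finding the minimax risk as a function of the number of messages and their total length.

### 1.1 Our contributions

The main result is a lower bound for arbitrary interactive protocols (Theorem 2). Its proof shows that one message can multiply the information about the shift direction by at most a constant times $N/d$. A quantized subspace iteration attains the bound with no logarithmic loss (Theorem 1). For a pretrained summary, which is the case of one message, we also show that the bound persists when the source distribution is known exactly (Theorem 3).

### 1.2 Related work

*Adaptation under SCMs.* The framework of [8] builds on Chen and Bühlmann [5]. Kostin et al. [13] study how target labels select among invariant source predictors. The lower bounds in [8, 13] count labels and do not restrict access to the source. Adaptation from a released model alone is called source-free adaptation [14].

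*Estimation with limited communication.* Braverman et al. [4], Barnes, Han and Özgür [2], and Hadar et al. [9] prove lower bounds that hold for any number of rounds. Such bounds cannot detect the obstruction studied here, which disappears after $O(\log d)$ rounds. Rahmani, Yassaee and Aref [16] treat estimation of a full covariance matrix whose features are split between sites. From [2] we borrow the method of writing the score of a transcript as a conditional expectation, bounding it by the transcript length, and applying the van Trees inequality [7]. Aras et al. [1] use log-Sobolev inequalities to pass from Fisher information to mutual information, as we do.

*Adaptivity in spectral problems.* The closest results are query lower bounds for a planted spike. Simchowitz, El Alaoui and Recht [17] show that progress by matrix–vector queries is at most geometric. Kacham and Woodruff [12] allow $k$ linear measurements per round and prove that $\Omega(\log(d^2/k)/\log\log d)$ rounds are needed. The idea of geometric progress comes from these papers, and following each party's knowledge round by round is familiar from pointer chasing [15].

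The proofs in [12, 17] rely on the queries being linear. Our messages are arbitrary functions of a site's data, and our bound has no $\log\log d$ loss. The observation models differ, so neither result formally contains the other.

## 2 Preliminaries and background

### 2.1 SSDA under CA shifts

As in [8], index $1$ denotes the source and index $0$ the target. In both domains, $Y=\epsilon_Y$ and $X=BX+bY+\epsilon_X\in\mathbb R^d$, and the two source noises are independent. A CA shift adds $WZ$ to $\epsilon_X$ and $w^\top Z$ to $\epsilon_Y$. The hidden confounder $Z\in\mathbb R^r$ is centered, isotropic and independent of the noises. With $G=(I-B)^{-1}(W+bw^\top)$, this gives

$$(X^{(0)},Y^{(0)})\overset{D}{=}(X^{(1)}+GZ,\ Y^{(1)}+w^\top Z).\tag{1}$$

Write $\Sigma_m=\mathbb E[X^{(m)}X^{(m)\top}]$ and $v_m=\mathbb E[X^{(m)}Y^{(m)}]$. Then

$$\Delta:=\Sigma_0-\Sigma_1=GG^\top,\qquad v_0-v_1=Gw\in\operatorname{col}(\Delta).\tag{2}$$

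The best linear target predictor is $\beta^\star=\Sigma_0^{-1}v_0$. Under squared loss, the excess risk of $\beta$ is $(\beta-\beta^\star)^\top\Sigma_0(\beta-\beta^\star)$.

Fix $K\ge400$. Let $\mathfrak P$ be the class of CA pairs in which each $(X^{(m)},Y^{(m)})$ is centered with sub-Gaussian norm at most $K$, and

$$\lambda_{\min}(\Sigma_1)\ge1/K,\qquad\lambda_r(\Delta)\ge1/K.$$

This is the well-conditioned regime with constant eigengap in which [8] establishes optimality. Positive constants $c,C,C_0,C_1,\dots$ depend at most on $K$, and $c,C$ may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

### 2.2 The baseline with unrestricted access

The *source site* holds $N$ labeled source samples. The *target site* holds $N$ unlabeled and $n$ labeled target samples. All samples are independent. By Theorem 4.1 of [8], FT-DIP has excess risk of order

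$$r/n+d/N\tag{3}$$

at any fixed confidence level. Thus $n\asymp r/\varepsilon$ and $N\asymp d/\varepsilon$ suffice for risk $\varepsilon$.

## 3 Minimax framework for SSDA with limited access to the source

### 3.1 Protocols and the minimax criterion

In a *$(T,S)$-protocol*, the sites share a random seed and take turns sending $T\ge1$ messages, the last from source to target. Each message is a measurable function of the sender's data, the seed and the earlier messages. The messages have prescribed lengths totaling at most $S$ bits. The target site then outputs $\widehat\beta$. Computation is unrestricted. Define

$$\mathfrak M(T,S)=\inf_{(T,S)\text{-protocols}}\ \sup_{\mathfrak P}\ \mathbb E\big[(\widehat\beta-\beta^\star)^\top\Sigma_0(\widehat\beta-\beta^\star)\big].$$

The case $T=1$ is source-free adaptation. The message may contain any collection of pretrained starts, subspaces, sketches or synthetic data. Throughout we assume

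$$1\le r\le d/2,\qquad n\ge1,\qquad N\ge d,\qquad S\ge d.$$

### 3.2 Illustrative example

The following heuristic predicts the answer. Let $\Delta=gg^\top$ with $\|g\|=1$. The difference $\widehat\Delta$ of the sample covariance matrices equals $gg^\top$ plus noise of norm about $\sqrt{d/N}$.

A budget of $S$ bits pays for about $k=S/d$ vectors. A random $k$-dimensional subspace captures a fraction $k/d=S/d^2$ of $\|g\|^2$. Each multiplication by $\widehat\Delta$ raises this fraction by a factor of about $N/d$, and each message permits one multiplication. So $g$ should emerge once $(S/d^2)(N/d)^T$ exceeds one. The difficulty is to prove that no other use of the messages does better.

## 4 Excess risk guarantees with limited access to the source

Table 1 summarizes the main consequences.

| Access to the source | Bits $S$ | Order of $N$ needed |
|---|---|---|
| Unrestricted (FT-DIP) | unlimited | $d$ |
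| Pretrained summary | $d^{2-\delta}$ | $d^{1+\delta}$ |
| $T$ messages, $T$ fixed | $d^{2-\delta}$ | $d^{1+\delta/T}$ |
| $\lceil\log_2d\rceil+1$ messages | order $d\log^2d$ | $d$ |

*Table 1: Sample size necessary and sufficient for a small fixed risk $\varepsilon$ as $d\to\infty$. Here $r$, $\delta\in(0,1)$ and $n=\lceil Cr/\varepsilon\rceil$ are fixed.*

### 4.1 Fine-tuning method starting from subspace iteration

Let $\widehat\Sigma_1$ and $\widehat\Sigma_0$ be the empirical second moments of the source covariates and the unlabeled target covariates.

- *FT-Power.* Draw $V_0\in\mathbb R^{d\times k}$ from the seed, with independent $\mathcal N(0,1/k)$ entries. Message $t$ lets its receiver compute
$$V_t=Q_t(\widehat\Sigma_0V_{t-1})-Q_t(\widehat\Sigma_1V_{t-1}),\tag{4}$$
where $Q_t$ rounds each entry to an adjacent grid point, independently and without bias. The last message also carries a quantized estimate $\widetilde v_1$ of $v_1$. Let $\widehat P$ project onto the top $r$ left singular vectors of $V_T$. Let $\widetilde\Sigma_0$ be $\widehat\Sigma_0$ with its eigenvalues raised to at least $1/K$. The output is
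$$\widehat\beta=\widetilde\Sigma_0^{-1}\big[(I-\widehat P)\widetilde v_1+\widehat P\widehat v_0\big],\qquad\widehat v_0=\frac1n\sum_{i=1}^nX_i^{(0)}Y_i^{(0)}.\tag{5}$$

Equation (5) is a moment version of FT-DIP. Equation (4) is noisy subspace iteration [10, 11], and we transmit it by binning in the manner of Wyner and Ziv [19].

**Theorem 1 (FT-Power excess risk upper bound).** *If $n\le d$ and $S\ge CT^2dn$, then FT-Power can be run as a $(T,S)$-protocol, and*

$$\mathfrak M(T,S)\le C\Big[\frac rn+\frac dN+\frac{d^2}S\Big(\frac{Cd}N\Big)^T\Big].$$

Appendix B contains the proof. Taking $T=\lceil\log_2d\rceil+1$ recovers (3) with $O(dn\log^2d)$ bits.

### 4.2 Lower bound for all protocols

**Theorem 2 (Minimax excess risk lower bound with $T$ messages).** *For all $n$ and $T$,*

$$\mathfrak M(T,S)\ge c\Big[1+\frac S{d^2}\Big(\frac{CN}d\Big)^T+\frac nd\Big(\frac{CN}d\Big)^{2\lfloor T/2\rfloor}\Big]^{-1}.\tag{6}$$

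*In addition,*

$$\mathfrak M(T,S)\ge c\Big[\frac r{r+n}+\frac d{n+N}\Big].\tag{7}$$

*Both bounds hold for the Gaussian pairs in $\mathfrak P$, with universal constants.*

The proof is in Appendix C. We reveal to each site its own population covariance and follow the information it then has about the shift direction. Sending a message leaves this information unchanged. The receiver's information is bounded in terms of the sender's by a log-Sobolev inequality. For this to work in both directions, we construct a prior under which the shift direction is centered and strongly log-concave given *either* covariance matrix.

When $S\ge dn$, the label term in (6) is at most the term before it. The zero estimator has bounded risk, so the two theorems combine as follows.

**Corollary 1.** *If $n\le d$ and $S\ge CT^2dn$, then*

$$c\min\Big\{1,\frac rn+\frac dN+\frac{d^2}S\Big(\frac{cd}N\Big)^T\Big\}\le\mathfrak M(T,S)\le C\min\Big\{1,\frac rn+\frac dN+\frac{d^2}S\Big(\frac{Cd}N\Big)^T\Big\}.$$

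Theorem 2 also bounds the number of rounds. Suppose $N\le Ad$, $S\le d^{2-\delta}$ and $n\le d^{1-\delta}$. Then the minimax risk stays above a universal constant unless

$$T\ge\frac{\delta\log d}{\log(CA)}.$$

This holds even for $r=1$, where FT-DIP needs only a constant number of labels.

### 4.3 Source-free adaptation with unlimited source data

For a single message, the source sample size can be removed from the lower bound.

**Theorem 3 (Minimax excess risk lower bound for pretrained summaries).** *Let $T=1$ and $n\le N$. Even if the source site knows its distribution exactly, every protocol has worst-case expected excess risk at least*

$$c\Big[1+\frac nd+\frac{SN}{d^3}\Big]^{-1}.$$

The proof is in Appendix D. To reach a small risk $\varepsilon$, one therefore needs either $n\gtrsim d/\varepsilon$, which is the target-only label complexity, or $S\gtrsim d^3/(N\varepsilon)$. At the sample size $N\asymp d/\varepsilon$ of FT-DIP, the second condition reads $S\gtrsim d^2$.

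## 5 Discussion

Under CA shifts, the target correction is low-dimensional, but locating it from order $d$ samples requires a nearly quadratic exchange with the source or logarithmically many rounds. The dependence of FT-DIP on order $d^2$ source statistics is thus a property of the problem. The same limit applies to any method that covers CA shifts among others, including the multiple-start procedure MASFT of [8].

Two cases remain unsettled. For $T\ge2$, our lower bound limits both sites to $N$ samples, and we have not proved that unlimited source data leave the rate unchanged. For $S<CT^2dn$, Theorem 2 applies, but we give no matching upper bound.

## Appendix A. Preliminaries and technical lemmas

Information is measured in nats. Gradients with respect to symmetric matrices use the Frobenius inner product. A density $e^{-\phi}$ on an open convex set is *$\alpha$-strongly log-concave* if $\nabla^2\phi\succeq\alpha I$. The following three lemmas are standard.

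**Lemma A.1 (Log-Sobolev and Herbst inequalities; see [3]).** *Let $\mu$ be $\alpha$-strongly log-concave.*

*(a) If a probability measure $\nu$ has a smooth positive density $f$ with respect to $\mu$, then $\mathrm{KL}(\nu\|\mu)\le\mathbb E_\nu\|\nabla\log f\|^2/(2\alpha)$.*

*(b) If $F$ is $\ell$-Lipschitz, then $\log\mathbb E_\mu e^{F-\mathbb E_\mu F}\le\ell^2/(2\alpha)$.*

**Lemma A.2 (Decoupling).** *For random elements $\mathsf X,\mathsf Y,\mathsf V$ and integrable $f$,*

$$\mathbb Ef(\mathsf X,\mathsf Y,\mathsf V)\le\mathbb E\log\int e^{f(x,\mathsf Y,\mathsf V)}\,\mathbb P(\mathsf X\in dx\mid\mathsf V)+I(\mathsf X;\mathsf Y\mid\mathsf V).$$

This is the Donsker–Varadhan inequality applied conditionally on $(\mathsf Y,\mathsf V)$; compare [20].

**Lemma A.3 (Random matrices [6, 18]).** *Let $u>0$.*

*(a) For $N$ i.i.d. vectors in $\mathbb R^d$ with sub-Gaussian norm at most $K$, we have $\|\widehat\Sigma-\Sigma\|\le C(\sqrt{(d+u)/N}+(d+u)/N)$ with probability at least $1-2e^{-u}$.*

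*(b) Let $E$ be $a\times b$, and suppose $x^\top Ey$ has sub-Gaussian norm at most $\sigma$ for all unit $x,y$. Then $\|E\|\le C\sigma(\sqrt a+\sqrt b+u)$ with probability at least $1-2e^{-u^2}$.*

*(c) For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+u$ of $\sqrt b$ with probability at least $1-2e^{-u^2/2}$.*

Part (b) is the net argument in the proof of Theorem 4.4.5 of [18].

## Appendix B. Proof of Theorem 1

The zero estimator has risk at most $C$. We may therefore assume that $n\ge16r$ and that $d/N$ is below a small constant.

**(a) Parameters.** Put $\lambda=1/(2K)$ and $\widehat\Delta=\widehat\Sigma_0-\widehat\Sigma_1$. Choose $\eta=C_1\sqrt{d/N}$ so that $\|\widehat\Delta-\Delta\|\le\eta$ with probability at least $1-4e^{-d}$. Let $\epsilon_0\le1/2$ be a small constant, fixed in (b), and assume $\eta\le\epsilon_0\lambda$. Define

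$$\zeta=\max\{\eta,\ \epsilon_0\lambda(r/d)^{1/(2T)}\}\le\epsilon_0\lambda.$$

The grid of $Q_t$ is $(\zeta^t/\sqrt k)\mathbb Z$. The integer $k\in[n,d]$ is fixed in (c).

**(b) The iterates.** Let $P$ project onto the top $r$ eigenvectors of $\widehat\Delta$. When $\|\widehat\Delta-\Delta\|\le\eta$, the top $r$ eigenvalues lie in $[\lambda,C]$ and the others lie in $[-\eta,\eta]$. Hence $\|(I-P)\Delta\|\le2\eta$, and (2) gives

$$\|(I-P)(v_0-v_1)\|\le C\eta.\tag{8}$$

By (4), $V_t=\widehat\Delta V_{t-1}+E_t$. Given the data and the past, the entries of $E_t$ are independent, centered and bounded by $2\zeta^t/\sqrt k$. Apply Lemma A.3(b) with $u=t\sqrt k$ and Lemma A.3(c) with $u=\sqrt k/4$. With probability at least $1-Ce^{-ck}$, we have $\|\widehat\Delta-\Delta\|\le\eta$ and, for all $t\ge1$,

$$\|E_t\|\le C_0t\zeta^t\sqrt{d/k},\qquad\|PE_t\|\le C_0t\zeta^t,$$

$$\|V_0\|\le3\sqrt{d/k},\qquad\tfrac12\le\sigma_r(PV_0)\le\|PV_0\|\le\tfrac32.$$

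Call this the good event. On it, the expansion $V_t=\widehat\Delta^tV_0+\sum_{j\le t}\widehat\Delta^{t-j}E_j$ yields

$$\|(I-P)V_t\|\le Ct^2\zeta^t\sqrt{d/k}.\tag{9}$$

With inverses taken on the range of $P$,

$$PV_t=\widehat\Delta^t\Big(PV_0+\sum_{j\le t}\widehat\Delta^{-j}PE_j\Big).$$

The sum has norm at most $C_0\sum_jj\epsilon_0^j$. Choose $\epsilon_0$ to make this at most $1/4$. Then

$$\sigma_r(PV_t)\ge\lambda^t/4,\qquad\|PV_t\|\le2C^t.\tag{10}$$

Since $\zeta^t\ge(\epsilon_0\lambda)^t\sqrt{r/d}$ for $t\le T$, (9) and (10) imply

$$\|V_t\|_F\le2C^t\sqrt r+Ct^2\zeta^t\sqrt d\le C_2^t\zeta^t\sqrt d=:\rho_t,$$

for a constant $C_2\ge1$.

**(c) The messages.** By comparing volumes, a ball of radius $R\sqrt D$ in $\mathbb R^D$, with $R\ge1$, contains at most $(7R)^D$ integer points. So a Frobenius ball of radius $2\rho_t$ contains at most $(14C_2^t)^{dk}$ matrices on the grid of $Q_t$. Color the grid matrices greedily with that many colors, so that distinct matrices within distance $2\rho_t$ get different colors.

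The sender of message $t$ knows $V_{t-1}$. It transmits $V_{t-1}$, unless $t=1$, and the color of its own term in (4). The receiver computes the other term and finds the unique grid matrix of that color within distance $\rho_t$. By induction, this recovers every $V_t$ on the good event. If encoding or decoding fails, the sites use default values.

To form $\widetilde v_1$, project the empirical source cross-moment onto a ball of radius $C$ containing $v_1$, and round it to an $n^{-1/2}$-net of that ball. This costs $Cd\log(2n)$ bits, and

$$\mathbb E\|\widetilde v_1-v_1\|^2\le C(d/N+1/n).$$

The total length is at most $C_3T^2dk$. Take $k=\min\{d,\lfloor S/(C_3T^2d)\rfloor\}$. The hypothesis gives $k\ge n$, and $d/k\le1+CT^2d^2/S$.

**(d) The risk.** We have $\|(I-\widehat P)V_T\|=\sigma_{r+1}(V_T)\le\|(I-P)V_T\|$. Therefore $\|(I-\widehat P)PV_T\|\le2\|(I-P)V_T\|$. On the good event, (9) and (10) give

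$$\|(I-\widehat P)P\|^2\le CT^4\Big(\frac\zeta\lambda\Big)^{2T}\frac dk\le C\Big[\frac rn+\frac dN+\frac{d^2}S\Big(\frac{Cd}N\Big)^T\Big].\tag{11}$$

The bracket in (5) differs from $v_0$ by

$$(I-\widehat P)(\widetilde v_1-v_1)-(I-\widehat P)(v_0-v_1)+\widehat P(\widehat v_0-v_0).$$

The first term was bounded in (c). The second is bounded by (8) and (11) on the good event. Off that event, which has probability at most $C/n$, it is bounded by a constant. The third has mean square at most $Cr/n$, because $\widehat P$ has rank $r$ and is independent of the labeled target sample.

Finally, $\|\widetilde\Sigma_0^{-1}\|\le K$ and $\mathbb E\|\widetilde\Sigma_0-\Sigma_0\|^2\le4\mathbb E\|\widehat\Sigma_0-\Sigma_0\|^2\le Cd/N$. Together with $\|\beta^\star\|,\|\Sigma_0\|\le C$, these bounds prove the theorem. ∎

## Appendix C. Proof of Theorem 2

We construct a rank-one shift in dimension $p=d-r+1\ge\max\{2,d/2\}$. To obtain rank $r$, append $r-1$ independent coordinates that are $\mathcal N(0,1)$ in the source and $\mathcal N(0,2)$ in the target. Their optimal coefficients are zero, so we consider only the first $p$ coordinates of $\widehat\beta$.

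### 1. Designing the prior

Draw a symmetric matrix $\Omega_0$ and a vector $h\in\mathbb R^p$, and set $\Omega_1=\Omega_0+hh^\top$. The joint density of $(\Omega_0,h)$ is proportional to

$$\det(\Omega_0-I)^p\,\det(2I-\Omega_1)^p\ \mathbf 1\{\Omega_0\succ I,\ \Omega_1\prec2I\}.\tag{12}$$

Put $\Sigma_m=\Omega_m^{-1}$. Then $\frac12I\preceq\Sigma_m\preceq I$ and $\|h\|\le1$.

In the source, $X\sim\mathcal N(0,\Sigma_1)$ and $Y\sim\mathcal N(0,1)$ are independent. In the target, let $(X,Y^\circ)$ be centered Gaussian with precision matrix

$$\begin{pmatrix}\Omega_1&-h\\-h^\top&1\end{pmatrix},$$

and let $Y$ be $Y^\circ$ plus independent $\mathcal N(0,1)$ noise. With $w^2=(1-h^\top\Sigma_1h)^{-1}=1+h^\top\Sigma_0h\in[1,2]$, this law has two descriptions:

$$X\sim\mathcal N(0,\Sigma_0),\qquad Y^\circ\mid X\sim\mathcal N(h^\top X,1);\tag{13}$$

$$Y^\circ\sim\mathcal N(0,w^2),\qquad X\mid Y^\circ\sim\mathcal N(\Sigma_1hY^\circ,\Sigma_1).\tag{14}$$

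By (13), $\beta^\star=h$. By (14), the pair is a CA shift with $B=0$, $b=0$, $Z=Y^\circ/w$ and $G=w\Sigma_1h$. Since $\|G\|^2\ge\|h\|^2/4$, it belongs to $\mathfrak P$ whenever $\|h\|>1/10$.

Condition on the seed, the source labels, the appended coordinates and the noises $Y_i-Y_i^\circ$. These are independent of the variables below, so the protocol may be treated as deterministic. The source input is a matrix $\mathbf X_1$ of $N$ covariate vectors. The target input is a matrix $\mathbf X_0$ of $N$ covariate vectors together with $L=(X_i,Y_i^\circ)_{i\le n}$.

**Lemma C.1.** *For each $m\in\{0,1\}$:*

*(a) Given $\Omega_m$, the law of $h$ is centered and $2p$-strongly log-concave.*

*(b) Given $(\Omega_m,L)$, the law of $h$ is $2p$-strongly log-concave.*

*(c) $I(h;L\mid\Omega_m)\le n$.*

*Proof.* Put $\Lambda_0=2I-\Omega_0$ and $\Lambda_1=\Omega_1-I$, so that $0\prec\Lambda_m\prec I$. The map $(\Omega_0,h)\mapsto(\Omega_1,h)$ has unit Jacobian. By (12) and the matrix determinant lemma, the density of $h$ given $\Omega_m$ is proportional to

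$$(1-h^\top\Lambda_m^{-1}h)_+^p.\tag{15}$$

It is even, and its negative logarithm has Hessian at least $2p\Lambda_m^{-1}\succeq2pI$. This proves (a).

As a function of $h$, the likelihood of $L$ at fixed $\Omega_0$ is proportional to $\prod_ie^{-(Y_i^\circ-h^\top X_i)^2/2}$. At fixed $\Omega_1$, it is proportional to $(1-h^\top\Sigma_1h)^{n/2}\prod_ie^{Y_i^\circ h^\top X_i}$. Both are log-concave, which proves (b).

For (c), compare one labeled sample with the law that has the same $\Omega_m$ and $h=0$. For $m=0$, (13) gives divergence $h^\top\Sigma_0h/2\le1$. For $m=1$, (14) gives divergence $w^2-1-\frac12\log w^2\le1$. ∎

### 2. The transcript and two information quantities

Let $\tau=\tau_t$ denote the first $t$ messages. The inputs producing a given $\tau$ form a product set, with indicator $a_\tau(\mathbf X_1)\,b_\tau(\mathbf X_0,L)$. Integrating each factor against its Gaussian sample gives

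$$\mathbb P(\tau\mid\Omega_0,h,L)=\bar a_\tau(\Omega_1)\,\bar b_\tau(\Omega_0,L).\tag{16}$$

For almost every realized $(\tau,L)$, both factors are smooth and positive functions of their positive definite argument.

Set $\mathcal V_1=\Omega_1$ and $\mathcal V_0=(\Omega_0,L)$. The product structure also shows that

$$\text{the law of }\mathbf X_m\text{ given }(\Omega_0,h,L,\tau)\text{ depends only on }(\mathcal V_m,\tau).\tag{17}$$

Define

$$U_m=\mathbf X_m^\top\mathbf X_m-N\Sigma_m,\qquad D_m=\mathbb E[U_m\mid\mathcal V_m,\tau_t],\qquad I_m(t)=I(h;\mathcal V_m,\tau_t\mid\Omega_m).$$

Initially $I_1(0)=0$ and $I_0(0)\le n$.

**Lemma C.2.** *If site $m$ sends message $t$, then*

$$I_m(t)=I_m(t-1),\qquad I_{1-m}(t)\le n+\frac1{4p}\mathbb E\|D_mh\|^2.$$

*Proof.* By (17), message $t$ is independent of $h$ given $(\mathcal V_m,\tau_{t-1})$. This gives the equality. Next, the chain rule and Lemma C.1(c) give

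$$I_{1-m}(t)\le n+I(h;\tau\mid\Omega_{1-m},L).$$

Given $(\Omega_{1-m},L)$, observing $\tau$ multiplies the density of $h$ by (16), up to normalization. Only the factor belonging to site $m$ varies with $h$. The gradient of the Gaussian log-likelihood with respect to $\Omega_m$ is $-U_m/2$. Hence

$$\nabla_h\log\bar a_\tau(\Omega_0+hh^\top)=-D_1h,\qquad\nabla_h\log\bar b_\tau(\Omega_1-hh^\top,L)=D_0h.\tag{18}$$

Apply Lemma A.1(a) with $\alpha=2p$, as Lemma C.1(b) allows, and average. ∎

### 3. Bounding the Fisher information

**Lemma C.3.** *For both $m$ and every $t$,*

$$\mathbb E\|D_mh\|^2\le CN\big(S/p+I_m(t)\big).$$

*Proof.* We drop the index $m$ from $U$, $D$ and $\Sigma$.

*Truncation.* Since $N\ge p$, Lemma A.3(a) provides $R=C\sqrt{Np}$ with $\mathbb P(\|U\|>R)\le2e^{-p}$. It also gives $\mathbb E\|U\|^4\le CN^2p^2$. Write $D=D'+D''$, where

$$D'=\mathbb E\big[U\mathbf 1\{\|U\|\le R\}\mid\mathcal V_m,\tau\big].$$

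Then $\|D'\|\le R$. The Jensen and Cauchy–Schwarz inequalities give

$$\mathbb E\|D''\|_F^2\le CNp^2e^{-p/2}\le CN.\tag{19}$$

*The size of $D'$.* Let $A$ be symmetric with $\|A\|\le1/4$, and let $a_i$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. Then

$$\log\mathbb E[e^{\langle A,U\rangle}\mid\mathcal V_m]=N\sum_i\big(-\tfrac12\log(1-2a_i)-a_i\big)\le2N\|A\|_F^2.$$

Take $A=\epsilon D'/N$, with a constant $\epsilon\le1/8$ small enough that $\epsilon R/N\le1/4$. Apply Lemma A.2 to $(\mathbf X_m,\tau,\mathcal V_m)$. The transcript takes at most $2^S$ values, so

$$\frac\epsilon N\mathbb E\langle D',D\rangle\le\frac{2\epsilon^2}N\mathbb E\|D'\|_F^2+S.$$

Using $2\langle D',D\rangle\ge\|D'\|_F^2-\|D''\|_F^2$ and (19), we obtain

$$\mathbb E\|D'\|_F^2\le CNS.\tag{20}$$

*The alignment of $D'$ with $h$.* Lemmas C.1(a) and A.1(b) give $\mathbb E[e^{u^\top h}\mid\Omega_m]\le e^{\|u\|^2/(4p)}$ for every $u$. Let $g$ be an independent standard Gaussian vector. For any fixed matrix $A$ with $\|A\|\le1$,

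$$\mathbb E[e^{p\|Ah\|^2/2}\mid\Omega_m]=\mathbb E[e^{\sqrt p\,g^\top Ah}\mid\Omega_m]\le\mathbb Ee^{\|A^\top g\|^2/4}\le e^{\|A\|_F^2/2}.$$

Apply Lemma A.2 to $(h,(\mathcal V_m,\tau),\Omega_m)$ with $A=D'/R$. This yields

$$\mathbb E\|D'h\|^2\le\frac1p\mathbb E\|D'\|_F^2+\frac{2R^2}pI_m(t).$$

The lemma follows from (19), (20), $\|h\|\le1$ and $S\ge p$. ∎

### 4. Solving the recursion

Let $\kappa=CN/p\ge2$, with $C$ at least the constant of Lemma C.3. The source speaks first when $T$ is odd, and the target speaks first when $T$ is even. Accordingly, set $x_0=0$ for odd $T$ and $x_0=n$ for even $T$, and define

$$x_t=n+\kappa(S/p+x_{t-1}).$$

Lemmas C.2 and C.3 give the following by induction. If site $m$ sends message $t$, then $I_m(t)\le x_{t-1}$ and $I_{1-m}(t)\le x_t$. The source sends the last message, so at time $T$,

$$n+\frac1{4p}\mathbb E\|D_1h\|^2\le x_T\le\frac{2S}p\kappa^T+3n\kappa^{2\lfloor T/2\rfloor}.\tag{21}$$

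Separately, (17) and Jensen's inequality give

$$\mathbb E\|D_1h\|^2\le\mathbb E\|U_1h\|^2\le N(p+1).\tag{22}$$

### 5. Concluding by the van Trees argument

The estimator is a function of $(\Omega_0,\mathbf X_0,L,\tau_T)$. Given these variables, $h$ has a compactly supported $C^1$ density. By (13), (15) and (18), its logarithmic gradient is

$$s=s_0+\sum_{i\le n}X_i(Y_i^\circ-h^\top X_i)-D_1h,\qquad s_0=-\frac{2p\Lambda_0^{-1}h}{1-h^\top\Lambda_0^{-1}h}.$$

We first bound $s_0$. By (15), $u=\Lambda_0^{-1/2}h$ is spherically symmetric and independent of $\Lambda_0$, with $\|u\|^2\sim\mathrm{Beta}(p/2,p+1)$. For $p\ge2$, this gives $\mathbb E(1-\|u\|^2)^{-2}\le3$. Therefore $\mathbb E\|s_0\|^2\le12p\,\mathbb E\operatorname{tr}\Lambda_0^{-1}$.

The density of $\Lambda_0$ is proportional to $\det(I-\Lambda_0)^p\det(\Lambda_0)^{p+1/2}$ on $0\prec\Lambda_0\prec I$, and it vanishes on the boundary. Integrating by parts against the vector field $I-\Lambda_0$ gives

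$$(p+\tfrac12)\big(\mathbb E\operatorname{tr}\Lambda_0^{-1}-p\big)=p^2+p(p+1)/2.$$

Thus $\mathbb E\operatorname{tr}\Lambda_0^{-1}\le3p$, and

$$\mathbb E\|s\|^2\le3\big(36p^2+np+\mathbb E\|D_1h\|^2\big).\tag{23}$$

Next we restrict to pairs in $\mathfrak P$. In (12), substitute $\Omega_0-I=(I-hh^\top)^{1/2}\Gamma(I-hh^\top)^{1/2}$ and integrate over $0\prec\Gamma\prec I$. The marginal density of $h$ is proportional to $(1-\|h\|^2)_+^{2p+(p+1)/2}$. Hence $\mathbb E\|h\|^2=p/(6p+3)\ge1/9$. As $\|h\|\le1$, it follows that $\mathbb P(\|h\|\ge1/5)\ge1/15$.

Let $\chi(h)=\min\{1,(10\|h\|-1)_+\}$. Integration by parts in $h$ gives

$$\frac p{15}\le p\,\mathbb E\chi(h)=\mathbb E\big\langle\widehat\beta-h,\ \chi(h)s+\nabla\chi(h)\big\rangle.$$

The second argument vanishes for $\|h\|<1/10$, and $\|\nabla\chi\|\le10$. By Cauchy–Schwarz,

$$\mathbb E\big[\|\widehat\beta-h\|^2\mathbf 1\{\|h\|>1/10\}\big]\ge\frac{cp^2}{1+\mathbb E\|s\|^2}.$$

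This holds for every value of the variables fixed in step 1, so we may average over them. Since $\Sigma_0\succeq I/2$, the left side is then at most twice the worst-case risk over $\mathfrak P$. Combining (23) with (21) proves (6). Combining it with (22) gives the term $d/(n+N)$ in (7).

The remaining term in (7) is the label bound of [8, Theorem 4.2], and we include a short proof. Take the source law $\mathcal N(0,I_{d+1})$, Gaussian $Z$, $G=(I_r,0)^\top$ and $w\in\{\pm a\}^r$, where $a^2=1/(4(r+n))$. Then $\beta^\star=(w/2,0)$, and only the conditional means of the target labels vary with $w$. Changing one sign gives divergence at most $na^2\le1/4$. Assouad's lemma gives risk at least $cra^2$, even for estimators that see all the data. ∎

## Appendix D. Proof of Theorem 3

As in Appendix C, we fix the seed and work with rank one in dimension $p$. The message $\tau$ is now an arbitrary function of the source law, so the factor $\bar a_\tau$ in (16) need not be smooth. We instead construct the target sample from a fictitious source sample.

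### 1. Designing the prior

Let $\Omega=\Sigma^{-1}$ have density $\mu\propto[\det(\Omega-I)\det(2I-\Omega)]^{4p}$ on $I\prec\Omega\prec2I$. We claim that

$$J:=\mathbb E\|\nabla\log\mu\|_F^2\le96p^3.\tag{24}$$

Put $F_1=(\Omega-I)^{-1}$ and $F_2=(2I-\Omega)^{-1}$, so that $\nabla\log\mu=4p(F_1-F_2)$. Extended by zero, $\mu$ is $C^2$, and $J$ is finite. Integration by parts identifies $J$ with the expected Laplacian of $-\log\mu$:

$$J=2p\sum_{j=1}^2\mathbb E\big[(\operatorname{tr}F_j)^2+\operatorname{tr}F_j^2\big]\le4p^2\,\mathbb E\operatorname{tr}(F_1^2+F_2^2).$$

The two matrices commute, and in each pair of corresponding eigenvalues one is at most $2$. So $\operatorname{tr}(F_1^2+F_2^2)\le2\|F_1-F_2\|_F^2+12p$. Hence $J\le J/2+48p^3$, which proves (24).

Independently of $\Omega$, let the coordinates of $\sqrt p\,h$ be i.i.d. with density $\sin^2(\pi x)\mathbf 1\{1\le|x|\le2\}$. Then $1\le\|h\|\le2$ and $\mathbb Ehh^\top\preceq4I/p$. The score $s_h$ of this prior satisfies $\mathbb E\|s_h\|^2=4\pi^2p^2$.

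Put $q=h^\top\Sigma h\in[1/2,4]$ and $\theta=\Sigma h/q$. In the source, $X\sim\mathcal N(0,\Sigma)$ and $Y\sim\mathcal N(0,1)$ are independent. Apply (1) with Gaussian $Z$, $G=\sqrt q\,\theta$ and $w=\sqrt q$. The pair lies in $\mathfrak P$ because $\|G\|^2\ge1/2$.

A source covariate decomposes as $X=\theta z+R$, where $z=h^\top X\sim\mathcal N(0,q)$ is independent of $R$. A target sample satisfies

$$X'=\theta z'+R',\qquad z'=h^\top X'\sim\mathcal N(0,2q),\qquad Y'\mid X'\sim\mathcal N(z'/2,\ 1+q/2),$$

where $R'$ is a copy of $R$ independent of $z'$. Thus $\beta^\star=h/2$. The ratio of the target and source covariate densities is $2^{-1/2}\exp((h^\top x)^2/(4q))$. Its logarithmic gradient in $h$, evaluated at $X'$, is $z'R'/(2q)$.

### 2. A weighted van Trees identity

Let $e=2\widehat\beta-h$ and $\sigma^2=\mathbb E\|e\|^2$, which we may assume finite. Put $N'=N+n$ and $H=\sum_{i\le N'}z_i'R_i'$, summing over all target covariates. Let $s_Y$ be the score in $h$ of the target labels given their covariates. It is a sum of $n$ conditionally independent centered terms, each with mean square at most $Cp$.

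Integrate $\operatorname{div}_h(qe)$ by parts with $\Sigma$ and the data fixed. This gives

$$\frac p2\le p\,\mathbb Eq=\mathbb E\big\langle e,\ 2\Sigma h+q(s_h+s_Y)+H/2\big\rangle\le C\sigma\sqrt{p^2+np}+\tfrac12\mathbb E\langle e,H\rangle.\tag{25}$$

### 3. Coupling with a source sample

Given $(\Sigma,h)$, let $\mathbf X$ have $M=4N'$ independent $\mathcal N(0,\Sigma)$ rows. Write $\mathbf X=\mathbf z\theta^\top+\mathbf R$ with $\mathbf z=\mathbf Xh$. Set

$$\mathbf z'=\sqrt2(z_1,\dots,z_{N'}),\qquad\mathcal E=\{\|\mathbf z'\|\le\|\mathbf z\|\}.$$

The complement of $\mathcal E$ says that a $\chi^2_{N'}$ variable exceeds an independent $\chi^2_{3N'}$ variable. A Chernoff bound gives $\mathbb P(\mathcal E^c)\le(16/27)^{N'/2}$.

On $\mathcal E$, choose an orthogonal matrix $O$, depending only on $\mathbf z$, with $O\mathbf z=(\mathbf z',a,0,\dots,0)$ for some $a\ge0$. Off $\mathcal E$, take $O=I$. Given $(\Sigma,h,\mathbf z)$, the rows $R_i'$ of $O\mathbf R$ are independent copies of $R$. With fresh standard Gaussians $\xi_i$, define

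$$X_i'=\theta z_i'+R_i'\quad(i\le N'),\qquad Y_i'=z_i'/2+z_{N'+i}/\sqrt2+\xi_i\quad(i\le n).$$

Given $(\Sigma,h)$, these have exactly the law of the target data. We evaluate (25) on them.

On $\mathcal E$, the $X_i'$ are the first $N'$ rows of $O\mathbf X$. So $e\mathbf 1_{\mathcal E}$ is a function of $(\mathbf X,\tau,h,\xi)$. With $U=\mathbf X^\top\mathbf X-M\Sigma$, we also have on $\mathcal E$

$$H+aR'_{N'+1}=\mathbf R^\top\mathbf z=Uh-\theta\,h^\top Uh.$$

Given $(\Sigma,h,\mathbf z)$, the vector $R'_{N'+1}$ is centered and independent of $e$. It therefore contributes nothing to $\mathbb E\langle e\mathbf 1_{\mathcal E},H\rangle$. Moreover,

$$\mathbb E\|\theta\,h^\top Uh\|^2\le CM,\qquad\mathbb E\|H\mathbf 1_{\mathcal E^c}\|^2\le p\,\mathbb E\big[\|\mathbf z'\|^2\mathbf 1_{\mathcal E^c}\big]\le Cp.$$

The pair $(h,\xi)$ is independent of $(\Sigma,\mathbf X,\tau)$. Hence $U$ may be replaced by $\bar U=\mathbb E[U\mid\mathbf X,\tau]$ in $\mathbb E\langle e\mathbf 1_{\mathcal E},Uh\rangle$. Using $\mathbb Ehh^\top\preceq4I/p$, we obtain

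$$\mathbb E\langle e,H\rangle\le C\sigma\big(M+\mathbb E\|\bar U\|_F^2/p\big)^{1/2}.\tag{26}$$

### 4. Bounding the effect of the message

The posterior of $\Omega$ given $\mathbf X$ has score $\nabla\log\mu-U/2$, whose conditional mean is zero. By (24),

$$\mathbb E\big\|\mathbb E[U\mid\mathbf X]\big\|_F^2\le4J\le384p^3.$$

This posterior is $(M/8)$-strongly log-concave. Indeed, $\mu$ is log-concave, and the Hessian of $-\frac M2\log\det\Omega$ is at least $M/8$ times the identity when $\Omega\preceq2I$. On the support, $\Omega\mapsto\langle A,\Omega^{-1}\rangle$ is $\|A\|_F$-Lipschitz for every $A$.

Put $\Gamma=\mathbb E[\Sigma\mid\mathbf X,\tau]-\mathbb E[\Sigma\mid\mathbf X]$. Apply Lemma A.2 to $(\Omega,\tau,\mathbf X)$ with $f=\frac M8\langle\Gamma,\Sigma-\mathbb E[\Sigma\mid\mathbf X]\rangle$, and use Lemma A.1(b). This gives

$$\frac M8\mathbb E\|\Gamma\|_F^2\le\frac M{16}\mathbb E\|\Gamma\|_F^2+S.$$

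Since $\bar U=\mathbb E[U\mid\mathbf X]-M\Gamma$, it follows that $\mathbb E\|\bar U\|_F^2\le C(p^3+MS)$. Substitute this into (26) and (25), and use $M\le8N$ and $S\ge p$. We obtain

$$\sigma^2\ge\frac{cp^2}{p^2+np+NS/p}.$$

The Bayes excess risk is at least $\sigma^2/8$, which proves the theorem. ∎
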